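# The Entropy Limit of Sign Fingerprints Extracted from Non-Gaussian Data by Spread Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random projections keep independent data almost uncorrelated. This paper determines how independent the resulting sign bits can be under the best choice of projection. The data are $N$ i.i.d. samples from a symmetric non-Gaussian density that has all moments and is bounded below on an interval. The matrix has $L$ unit rows, bounded spectral norm and entries $O(N^{-\theta/2})$. Away from explicit transition exponents, we find the smallest entropy deficit up to a constant factor. We also find the exact exponent of the longest asymptotically uniform fingerprint. It is a staircase in $\theta$, determined by which cumulants vanish. If the fourth cumulant is nonzero, the exponent equals $3/4$ for $1/2\le\theta\le1$ and is larger for $0<\theta<1/2$.**

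## I. Introduction

Content identification systems often describe an image by the signs of some linear measurements. Ideally, $L$ such signs carry $L$ bits of entropy.

Farhadzadeh *et al.* [1] studied this question for random $L\times N$ matrices with entries $\pm1/\sqrt N$. For i.i.d. data, such as generalized Gaussian models of transform coefficients, they bounded all correlations between the projections by $\sqrt{12\ln L/N}$ with high probability. They drew a conclusion about independent bits only in the Gaussian case.

The correlations can be removed entirely by using orthonormal rows, and Gaussian data then give independent bits up to $L=N$. For other laws, some mixing requirement is needed to make the question meaningful, since the identity matrix gives independent bits by disclosing the signs of the samples. We call a sequence of matrices **$\theta$-spread**, $0<\theta\le1$, if its rows are unit vectors and

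$$\|\mathbf W\|_{\rm op}=O(1),\qquad \max_{a,j}|w_{aj}|=O(N^{-\theta/2}).$$

The matrices of [1] are $1$-spread with high probability. Smaller values of $\theta$ admit sparse projections, in the spirit of [2].

The Darmois–Skitovich theorem [3] excludes exact independence of linear forms that share a non-Gaussian sample, but it does not apply to their signs. Positive results follow from Gaussian approximation. For instance, Meckes [4] showed that $o(N^{1/7})$ Walsh projections of isotropic unconditional log-concave data are asymptotically Gaussian in total variation. Typical projections and marginals are treated in [5], [6], and the gain from vanishing cumulants in [7], [8]. We know of no earlier matching bounds for the signs of an optimized projection of non-Gaussian data.

The goal of this paper is to provide such bounds, under the assumptions on the density stated in the abstract. Let $\mathcal M$ be the set of orders of the nonzero cumulants, and put

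$$b_m=1-\theta\Big(1-\frac2m\Big),\qquad 
\lambda(\theta)=\min_{m\in\mathcal M,\ m\ge4}\max\Big\{1-\frac1m,\ b_m\Big\}. \tag{1}$$

For every fixed $\varepsilon>0$ we prove the following.

- If $k<m$ are consecutive in $\mathcal M$ and $N^{b_m+\varepsilon}\le L\le N^{b_k-\varepsilon}$, the smallest entropy deficit of a $\theta$-spread projection has order $L^m/N^{m-1}$.
- If $L\le N^{\lambda(\theta)-\varepsilon}$, a keyed $\theta$-spread projection has vanishing deficit. If $L\ge N^{\lambda(\theta)+\varepsilon}$, every $\theta$-spread projection gives a fingerprint whose total variation distance from uniform tends to one.

The converse holds even for real matrices tailored to the density. The construction uses dual BCH codes, a standard source of limited independence [9] that has also been used for dimensionality reduction [10]. The counting step in the converse is related to the bounds of Rao [11] and Welch [12]. The main difficulty is to show that different cumulants cannot cancel after binarization.

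Section II contains the analysis, Section III works out an example, and Section IV concludes the paper.

**Notations:** The columns of $\mathbf W$ are $\mathbf w_j$, and $r_{ab}$ is the inner product of rows $a$ and $b$. Tensor entries are indexed by *words* of row indices, and $\|U\|$ is the Euclidean norm of the entries. The tensor $U^\circ$ keeps only the words with no repeated letter. The tensor $U^{\rm odd}$ keeps only the words in which some letter occurs an odd number of times. A *flattening* is the matrix obtained by splitting the index positions into two nonempty groups. $\mathbf G$ is a standard Gaussian vector. Constants $c,C>0$ may depend on the density and on all fixed parameters, including the spread constants, but not on $N$ or $L$. Throughout, $N$ is sufficiently large.

## II. Statistical Analysis

The samples $X_j$ are i.i.d. with a fixed symmetric non-Gaussian density $p_X$. It has unit variance and finite moments of all orders, and it exceeds a positive constant on some interval. Its cumulants are $\kappa_i$. The set $\mathcal M=\{i:\kappa_i\ne0\}$ consists of even numbers, contains $2$, and is infinite by Marcinkiewicz's theorem [3]. In particular, the minimum in (1) is attained and is less than one.

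Let $\mathbf Y=\mathbf W\mathbf X$ and $B_a=\operatorname{sign}Y_a\in\{\pm1\}$. For a given matrix, the entropy deficit is

$$\Delta(\mathbf W)=L\ln2-H(\mathbf B).$$

Deleting rows increases neither $\Delta$ nor the total variation distance from uniform. We write

$$T_i=\sum_j\mathbf w_j^{\otimes i},\qquad \Gamma_2=\mathbf W\mathbf W^T-\mathbf I,\qquad \Gamma_i=\kappa_iT_i\quad(i\ge3).$$

### A. Replacing a Few Projections by Gaussians

Both bounds use the following Edgeworth-type expansion. Its smoothing step follows the splitting method used by Bally and Caramellino [13].

**Lemma 1** (Local expansion). Fix $\gamma,M>0$ and an integer $J\ge2$ with $\gamma J\ge M+1$. Let $\mathbf W$ have unit rows and at most $N$ columns, with $\|\Gamma_2\|_{\rm op}\le N^{-\gamma}$ and $\max_j\|\mathbf w_j\|\le N^{-\gamma}$.

For a set $A$ of $O(1)$ rows, obtain $\mathbf Y^A$ from $\mathbf Y$ by replacing the coordinates in $A$ with independent standard Gaussians. Let $\Gamma_i^A$ keep the words that meet $A$, and put

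$$\mathcal D=\sum_{i=2}^J\frac{\langle\Gamma_i^A,\nabla^i\rangle}{i!}.$$

Let $h_0(\mathbf y)\in[-1,1]$ depend only on the signs of $\mathbf y$, and put $h(\mathbf y)=E\,h_0(\mathbf y+\sigma\mathbf G)$ with $\sigma=N^{-M-2}$. Then

$$E\,h_0(\mathbf Y)=\sum_{n=0}^J\frac{E[\mathcal D^nh(\mathbf Y^A)]}{n!}+O(N^{-M}), \tag{2}$$

and, for every tensor $U$ of fixed order $i$,

$$|E\langle U,\nabla^ih(\mathbf Y^A)\rangle|\le C\|U\|\big(E\,h_0(\mathbf Y^A)^2+N^{-M}\big)^{1/2}. \tag{3}$$

*Proof:* For $0\le t\le1$, let $\Lambda_t$ be diagonal, with entries $t$ on $A$ and $1$ elsewhere. Let $\mathbf G_A$ be an independent standard Gaussian vector supported on $A$. The path

$$\mathbf Y_t=\Lambda_t\mathbf W\mathbf X+\sqrt{1-t^2}\,\mathbf G_A$$

joins $\mathbf Y^A$ to $\mathbf Y$.

*Smoothing.* Let $|f|\le1$, and suppose that the derivatives of $f$ of each fixed order are bounded by a power of $N$. We claim that

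$$|E\langle U,\nabla^if(\mathbf Y_t)\rangle|\le C\|U\|\big(E f(\mathbf Y_t)^2+N^{-M}\big)^{1/2}, \tag{4}$$

and that the same holds conditionally on any value of one sample $X_j$.

Choose $\omega\in(0,1)$ and a density $\psi$ with $p_X\ge\omega\psi$, where $\psi$ is a shifted and rescaled copy of $e^{-1/(1-x^2)}1_{|x|<1}$. Then $\int(\psi^{(\nu)})^2/\psi<\infty$ for every $\nu$. Generate each sample from $\psi$ with probability $\omega$, and from the residual density otherwise. Let $S$ index the samples generated from $\psi$, omitting the conditioned sample if there is one.

For independent positive semidefinite $L\times L$ matrices of norm at most $\rho$ whose expected sum is at least $\mu\mathbf I$, the matrix Chernoff bound [15] says that their sum is at least $\mu\mathbf I/2$ except with probability $Le^{-\mu/(8\rho)}$. Hence $\mathbf W_S\mathbf W_S^T\succeq\omega\mathbf I/4$ except with probability $Ne^{-cN^{2\gamma}}$. The exceptional event contributes $O(\|U\|N^{-M})$ to (4).

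Otherwise, condition on $S$ and on the samples outside $S$. Then $\mathbf Y_t=\mathbf R\mathbf Z+\text{const}$, where $\mathbf Z=(\mathbf X_S,\mathbf G_A)$ and $\mathbf R\mathbf R^T\succeq\omega\mathbf I/4$. A right inverse of $\mathbf R$ of bounded norm converts $\langle U,\nabla^i\rangle$ into $\langle U',\nabla_{\mathbf z}^i\rangle$ with $\|U'\|\le C\|U\|$. Integration by parts replaces this operator, up to sign, by the weight

$$\sum_{v}U'_v\prod_l\frac{\psi_l^{(\nu_l(v))}(Z_l)}{\psi_l(Z_l)}.$$

Here $\psi_l$ is the density of $Z_l$, and $\nu_l(v)$ is the multiplicity of $l$ in the word $v$. Each factor with $\nu_l\ge1$ has mean zero, so words with different supports give orthogonal terms. At most $i^i$ words share a support. The weight therefore has $L^2$ norm at most $C\|U\|$, and Cauchy–Schwarz gives (4).

Applying (4) with $i=1$ to $f=\tanh(y_a/(N\sigma))$ gives $\Pr\{|Y_{t,a}|\le N\sigma\}\le CN\sigma$. A union bound over the at most $N$ rows gives $E|h(\mathbf Y_t)-h_0(\mathbf Y_t)|=O(N^{-M})$. Together with (4), this proves (3).

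*Interpolation.* We use the cumulant formula [14, Prop. 3.1], valid for $g$ with bounded derivatives:

$$E[Xg(X)]=\sum_{i=2}^J\frac{\kappa_i}{(i-1)!}E\,g^{(i-1)}(X)+O(\sup|g^{(J)}|).$$

Put $\mathcal D_t=\sum_{i=2}^J\langle\Lambda_t^{\otimes i}\Gamma_i,\nabla^i\rangle/i!$, so that $\mathcal D_1-\mathcal D_0=\mathcal D$. Apply the cumulant formula to each $X_j$, and Gaussian integration by parts to $\mathbf G_A$. For $\Phi$ with bounded derivatives and $t<1$, this gives

$$\frac d{dt}E\,\Phi(\mathbf Y_t)=E[\mathcal D_t'\Phi(\mathbf Y_t)]+\sum_jO\Big(\sup_x\big|E[\langle U_j,\nabla^{J+1}\Phi(\mathbf Y_t)\rangle\mid X_j=x]\big|\Big),$$

where $U_j=\Lambda_t'\mathbf w_j\otimes(\Lambda_t\mathbf w_j)^{\otimes J}$ has norm at most $N^{-\gamma(J+1)}$.

For $i\ge3$ we have

$$\|T_i(a,\cdot)\|^2\le\|\mathbf W\|_{\rm op}^2\sum_jw_{aj}^2\|\mathbf w_j\|^{2(i-2)}\le CN^{-2\gamma},$$

and also $\|\Gamma_2(a,\cdot)\|\le N^{-\gamma}$. The coefficient tensors of $\mathcal D_t'$ and $\mathcal D_1-\mathcal D_t$ involve only words that meet $A$, so their norms are $O(N^{-\gamma})$.

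Now let $u(t)=\sum_{n=0}^JE[(\mathcal D_1-\mathcal D_t)^nh(\mathbf Y_t)]/n!$. Its derivative telescopes, and (4) gives

$$u'(t)=\frac{E[\mathcal D_t'(\mathcal D_1-\mathcal D_t)^Jh(\mathbf Y_t)]}{J!}+O(N^{1-\gamma(J+1)})=O(N^{-M}).$$

Comparing $u(1)$ with $u(0)$ proves (2). ■

### B. Construction of Nearly Independent Bits

The signs can be independent without the projections being Gaussian. Invariance under coordinate reflections is enough, and the next result makes this quantitative.

**Proposition 1** (Odd words control the deficit). Let $\mathbf W$ have orthonormal rows and satisfy the assumptions of Lemma 1. Then

$$\Delta(\mathbf W)\le C\sum_{i=4}^J\|\Gamma_i^{\rm odd}\|^2+CN^{1-M}.$$

*Proof:* Let $g_a=E[B_a\mid B_b,\ b\ne a]$. By the chain rule and the bound of relative entropy by $\chi^2$,

$$\Delta\le\sum_a\big(\ln2-H(B_a\mid B_b,\ b\ne a)\big)\le\sum_aE g_a^2.$$

Apply Lemma 1 with $A=\{a\}$ and $h_0=\operatorname{sign}(y_a)\,g_a$. Both $E\,h_0(\mathbf Y)$ and $E\,h_0(\mathbf Y^A)^2$ equal $Eg_a^2$.

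Split $\mathcal D=\mathcal D_e+\mathcal D_o$ according to the parity of the number of derivatives in $y_a$. Each $\mathcal D_e^nh$ is odd in $y_a$, so its expectation at $\mathbf Y^A$ is zero. Every other term in (2) contains $\mathcal D_o$. Let $\delta_a^2$ be the sum of the squared entries of $\Gamma_4,\dots,\Gamma_J$ over the words containing $a$ an odd number of times. By (3),

$$Eg_a^2\le C\delta_a(Eg_a^2+N^{-M})^{1/2}+CN^{-M}.$$

Thus $Eg_a^2\le C(\delta_a^2+N^{-M})$. Summing over $a$ counts each odd word at most $J$ times. ■

**Proposition 2** (Achievable deficit). Let $k<m$ be consecutive in $\mathcal M$, let $\varepsilon>0$, and let $L\le N^{b_k-\varepsilon}$. There is a keyed family of matrices with orthonormal rows and entries in $\{0,\pm d^{-1/2}\}$, where $2^{-k/2}N^\theta\le d\le N^\theta$, such that

$$E_{\rm key}\,\Delta(\mathbf W)\le C\frac{L^m}{N^{m-1}}.$$

If $\theta=1$ and $N$ is a power of $2^{k/2}$, all entries are $\pm1/\sqrt N$.

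*Proof:* Put $s=k/2$. Let $q$ be the largest power of two with $d=q^s\le N^\theta$. We use $n=\lfloor N/d\rfloor$ disjoint blocks of $d$ samples, with $\ell=\lceil L/n\rceil$ rows per block, and discard surplus rows at the end.

If $\ell=1$, the deficit is zero. Otherwise $\ell\le4Ld/N\le4N^{\theta/s-\varepsilon}\le q-1$.

For $x\in\mathbb F_q^*$, put $v(x)=(x,x^3,\dots,x^{2s-1})$. In each block, the key selects a uniformly random $\ell$-subset of $\mathbb F_q^*$. The row belonging to $x$ is

$$w_{x,y}=d^{-1/2}(-1)^{\operatorname{Tr}(y\cdot v(x))},\qquad y\in\mathbb F_q^s.$$

Within a block,

$$T_i(x_1,\dots,x_i)=d^{1-i/2}\,1\{v(x_1)+\dots+v(x_i)=0\}.$$

Call a nonempty subset of $\mathbb F_q^*$ *null* if its vectors $v(x)$ sum to zero. By squaring, all its power sums of orders $1,\dots,2s$ vanish. The Vandermonde determinant then shows that it has more than $2s$ elements. Hence the rows are orthonormal, and $T_i^{\rm odd}=0$ for $i\le k$.

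Two different null sets of size $u$ cannot share $u-s$ elements, since their symmetric difference would be a null set of size at most $2s$. There are thus at most $q^{u-s}$ null sets of size $u$, and the key selects at most $C\ell^u/d$ of them on average. Each is the set of odd-multiplicity letters of at most $C\ell^{(i-u)/2}$ words of length $i$. Therefore

$$E_{\rm key}\|T_i^{\rm odd}\|^2\le Cd^{2-i}\ell^i/d=Cd(\ell/d)^i.$$

The columns have squared norm $\ell/d\le4N^{-\varepsilon}$, so Proposition 1 applies to each block with $M=m+1$. Orders $i\le k$ contribute nothing, and $\kappa_i=0$ for $k<i<m$. The blocks are independent, so their deficits add:

$$E_{\rm key}\Delta\le Cnd(\ell/d)^m+CnN^{-m}\le CL^m/N^{m-1}.\qquad■$$

### C. A Lower Bound for All Spread Projections

In this subsection, $\mathbf W$ is $\theta$-spread and $m\ge4$ belongs to $\mathcal M$. Fix $0<\varepsilon<\theta/2$, and put $d=N^\theta$ and $\eta=N^{-\varepsilon/3}$. For now, assume that

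$$r_{ab}^2\le\eta\qquad(a\ne b). \tag{5}$$

Let $K_p(a_1,\dots,a_p)$ be the joint cumulant of $B_{a_1},\dots,B_{a_p}$.

An *edge* on a set $A$ of rows is a multi-index $\nu=(\nu_a)_{a\in A}$ of even size $|\nu|\ge2$. Its vertices are the rows with $\nu_a>0$. Its value $\Gamma(\nu)$ is the corresponding entry of $\Gamma_{|\nu|}$, namely

$$\Gamma(\nu)=\kappa_{|\nu|}\sum_j\prod_aw_{aj}^{\nu_a}, \tag{6}$$

except that an edge of size two on one vertex has value zero. All values are $O(\sqrt\eta)$. An edge is *simple* if all its nonzero multiplicities equal one. A *diagram* is a product of edge values. It is *connected* if every split of $A$ into two nonempty parts is crossed by one of its edges.

**Lemma 2** (Structure of the bit cumulants). Assume (5), and let $2\le p\le2m$.

(a) Up to an error $O(N^{-3m})$, the entry $K_p(a_1,\dots,a_p)$ is a linear combination of boundedly many connected diagrams on $A=\{a_1,\dots,a_p\}$. The coefficients depend only on which indices coincide. For distinct indices and even $p$, the diagram consisting of one simple edge on $A$ has coefficient $(2/\pi)^{p/2}$.

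(b) Every flattening of $K_p$ has spectral norm $O(1)$.

*Proof:* (a) Apply Lemma 1 to the submatrix with rows $A$, taking $M=3m$, $\gamma=\varepsilon/7$ and $h_0$ a product of signs. Then $\mathbf Y^A=\mathbf G$. If $\varphi$ is the Gaussian density,

$$E\,\partial^\nu h(\mathbf G)=(1+\sigma^2)^{-|\nu|/2}\int h_0\,(-\partial)^\nu\varphi.$$

Up to $O(N^{-M})$, each moment of the bits is therefore the part of degree at most $J$ of the formal series $\int h_0\,e^{\mathcal D}\varphi$ in the edge values. Cumulants are polynomials in moments, and products of more than $J$ edge values are $O(N^{-M})$. So the same statement holds for cumulants.

If all edges crossing a given split of $A$ are set to zero, the formal moments factorize over the split and the formal cumulant vanishes. Hence only connected diagrams occur. For distinct indices, the simple edge on $A$ occurs only in the moment of order $p$, where its coefficient is $(E|G|)^p$.

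(b) Call a tensor *bounded* if its entries and the spectral norms of its flattenings are $O(1)$. Regard (6) as a tensor with one unrestricted index per vertex. Each flattening is a constant times $\mathbf U\mathbf V^T$, where $\mathbf U$ and $\mathbf V$ are submatrices of Kronecker powers of $\mathbf W$. Edges are therefore bounded, and so is the Kronecker delta.

Next, consider the pointwise product of two bounded tensors that share at least one index. If a flattening splits both factors, it is a submatrix of the Kronecker product of their flattenings. Otherwise one factor, say $V(y,z)$ with shared indices $y$, lies entirely on the row side, and the other factor is split. Each row of the latter is then replaced by its multiples $V(y,z)$ as $z$ varies. Since $\sum_zV(y,z)^2=O(1)$, the norm stays bounded. Thus the product is bounded, and by induction so is every connected diagram.

Equalities between indices are imposed by multiplying by Kronecker deltas. An inequality between two indices deletes rows, deletes columns, or removes a block-diagonal part, so it at most doubles the norm. Summing (a) over the patterns of coinciding indices proves (b), since the error has Euclidean norm $O(N^{-2m})$. ■

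**Lemma 3** (Some cumulant survives). Assume (5) and $N^{b_m+\varepsilon/2}\le L\le N^{1-\varepsilon}$. Then, for some $2\le p\le m$,

$$\|K_p^\circ\|^2\ge cL^m/N^{m-1}.$$

*Proof:* It suffices to prove this for a submatrix containing a constant fraction of the rows.

*Step 1: regularization.* This step resembles the passage to an almost regular subgraph in extremal graph theory [16]. Put $\alpha_j=\|\mathbf w_j\|^2$, and define $\delta>0$ by $N^{m\delta}=\eta^{-1/(2m)}$. Consider the following totals and row shares:

$$\Sigma_0=\sum_j\alpha_j^m,\qquad \pi_{0,a}=\sum_jw_{aj}^2\alpha_j^{m-1},$$

$$\Sigma_u=N^{-2m}+\|\Gamma_u^\circ\|^2,\qquad\pi_{u,a}=\|\Gamma_u^\circ(a,\cdot)\|^2\qquad(u=2,4,\dots,m).$$

In each case the shares sum to at most the total. Delete every row for which some share exceeds $2m/L$ times its total, recompute all quantities, and repeat. Each round keeps at least half of the rows.

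Shares and totals never increase, and the totals stay in $[N^{-2m},CN^m]$. Hence, within boundedly many rounds, there is one in which no total falls by more than a factor $N^\delta$. Stop after that round, and use the same notation for the remaining matrix. Every share is now at most $CN^\delta/L$ times its total.

Define $\beta$ and $x_u$ by $\Sigma_0=L\beta^{m-1}$ and $\Sigma_u=x_uL\beta^{u-1}$. Since $\sum_j\alpha_j=L$, convexity gives

$$\beta\ge L/N\ge\eta^{-1}d^{2/m-1}. \tag{7}$$

In particular, $1/d\le\eta\beta$. The bounds on the shares, with Jensen's inequality for the weights $w_{aj}^2$, give

$$\sum_jw_{aj}^2\alpha_j^g\le CN^\delta\beta^g\quad(0\le g\le m-1),\qquad \pi_{u,a}\le CN^\delta x_u\beta^{u-1}. \tag{8}$$

*Step 2: $x_m$ is bounded below.* Put $P_{jl}=\langle\mathbf w_j,\mathbf w_l\rangle$ and $S_{jl}=\sum_aw_{aj}^2w_{al}^2$. As $m$ is even,

$$\|T_m\|^2=\sum_{j,l}P_{jl}^m\ge L\beta^{m-1}.$$

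We have $S_{jl}\le C\alpha_j/d$ and $\sum_lS_{jl}=\alpha_j$. Hence

$$\sum_{j,l}S_{jl}^{m/2}\le Cd^{1-m/2}\sum_j\alpha_j^{m/2}\overset{(a)}{\le}Cd^{1-m/2}L\beta^{m/2-1}\overset{(b)}{\le}C\eta^{m/2}\|T_m\|^2,$$

where (a) is Jensen's inequality for the weights $\alpha_j/L$, and (b) uses (7). Hölder's inequality now gives

$$\|T_m-T_m^\circ\|^2\le\binom m2\sum_{j,l}S_{jl}P_{jl}^{m-2}\le C\eta\|T_m\|^2.$$

Consequently $x_m\ge\kappa_m^2/2$.

*Step 3: the cost of one edge.* Take an edge $\nu$ with at most $m$ vertices. Fix the rows at one or more of its vertices, and call one of these rows $a$. Let $\Xi$ be the sum of $\Gamma(\nu)^2$ over the rows at its $g$ free vertices, with all rows distinct. We claim that

$$\Xi\le\begin{cases}C\eta,&g=0,\\ CN^\delta x_{g+1}\beta^g,&g\ge1,\ |\nu|=g+1,\\ CN^\delta\eta\beta^g,&g\ge1,\ |\nu|>g+1.\end{cases} \tag{9}$$

The first case is the bound on edge values. In the second case the edge is simple with one fixed vertex, so (8) applies.

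In the third case, suppose first that some free vertex has multiplicity one. Sum over it using $\|\mathbf W\|_{\rm op}=O(1)$. Each other free vertex then supplies a factor $\alpha_j$, and each surplus squared entry is at most $C/d$. Thus

$$\Xi\le Cd^{-(|\nu|-g-1)}\sum_jw_{aj}^2\alpha_j^{g-1}\le CN^\delta\beta^{g-1}/d\le CN^\delta\eta\beta^g.$$

If no free vertex has multiplicity one, then $|\nu|\ge2g+2$, because $|\nu|$ is even. Remove one factor $w_{bj}$ at a free vertex by Cauchy–Schwarz in $j$, and then sum over all free vertices:

$$\Xi\le Cd^{-(|\nu|-g-2)}\sum_jw_{aj}^2\alpha_j^g\le CN^\delta\beta^g/d\le CN^\delta\eta\beta^g.$$

*Step 4: no cancellation at the first large order.* Put $\tau_u=\eta^{(m+1-u)/(2m)}$. Let $p$ be the least even number in $[2,m]$ with $x_p\ge\tau_p$. It exists by Step 2. Then $\tau_p\ge\sqrt\eta$, and both $\eta$ and all $x_u$ with $u<p$ are at most $\tau_p\eta^{1/m}<1$.

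Consider a connected diagram on $p$ distinct rows, other than the single simple edge. Fix one row, and order the edges so that each contains a vertex already reached. Sum the square of the diagram over the other rows, applying (9) from the last edge to the first. The numbers $g$ of new vertices add up to $p-1$, so at most $p-1$ factors $N^\delta$ appear.

If the factor $x_p$ appears, there is also an edge with $g=0$, which supplies a factor $\eta$. Otherwise every edge supplies a factor at most $\tau_p\eta^{1/m}$. After summing over the first row, the squared norm of the diagram is in both cases at most

$$CN^{m\delta}\eta^{1/m}x_pL\beta^{p-1}=o(\Sigma_p).$$

Also $\Sigma_p\ge\sqrt\eta\,L^p/N^{p-1}$, which dominates both $N^{-2m}$ and the squared norm of the error in Lemma 2(a). The simple edge therefore dominates, and $\|K_p^\circ\|^2\ge c\Sigma_p$.

If $p=m$, Step 2 and (7) finish the proof. If $p<m$, then $\sqrt\eta\,L^p/N^{p-1}\ge L^m/N^{m-1}$, because $L/N\le\eta$. ■

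To turn a cumulant into a predictor, we use Wick products [17]. The polynomial ${:}B_{a_1}\cdots B_{a_u}{:}$ is the derivative $\partial_{z_{a_1}}\cdots\partial_{z_{a_u}}$ of $e^{\mathbf z\cdot\mathbf B}/Ee^{\mathbf z\cdot\mathbf B}$ at $\mathbf z=0$. It has mean zero for $u\ge1$.

Multiplying two generating functions shows that the expected product of two Wick products is a sum of products of cumulants. The sum runs over the partitions of the positions in which every block meets both factors. Each such partition gives a Kronecker product of flattenings. Under (5), Lemma 2(b) therefore implies

$$E\langle U,{:}\mathbf B^{\otimes u}{:}\rangle^2\le C\|U\|^2\qquad(1\le u\le m). \tag{10}$$

**Proposition 3** (Unavoidable deficit). Let $m\ge4$ belong to $\mathcal M$, let $\varepsilon>0$, and let $N^{b_m+\varepsilon}\le L\le N^{1-\varepsilon}$. Every $\theta$-spread sequence satisfies

$$\Delta(\mathbf W)\ge c\frac{L^m}{N^{m-1}}.$$

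*Proof:* We may decrease $\varepsilon$ so that $\varepsilon<\theta/2$. We first reduce to (5). Uniformly in $a$ and $b$,

$$E[B_aB_b]=\tfrac2\pi\arcsin r_{ab}+O(d^{-1/8}).$$

Indeed, smoothing both signs at scale $\zeta$ costs $O(\zeta+d^{-1/2})$ by the Berry–Esseen theorem. Lindeberg's replacement of the samples by Gaussians then costs $O(\zeta^{-3}d^{-1/2})$, and we take $\zeta=d^{-1/8}$.

By Pinsker's inequality, a pair violating (5) thus has deficit at least $c\eta$. Take a maximal family of disjoint violating pairs. If it has at least $L/4$ members, subadditivity of entropy gives $\Delta\ge c\eta L\ge cL^m/N^{m-1}$. Otherwise delete these pairs. At least half of the rows remain, and they satisfy (5).

Take $p$ from Lemma 3. With $A$ ranging over the $(p-1)$-subsets of $\{1,\dots,a-1\}$, put

$$f_a=\sum_AK_p(a,A)\,{:}\prod_{b\in A}B_b{:}\,,\qquad s_a=\sum_AK_p(a,A)^2.$$

The partition formula gives $E[B_af_a]=s_a$, and (10) gives $Ef_a^2\le Cs_a$. Since $f_a$ depends only on earlier bits, Cauchy–Schwarz yields

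$$E\big(E[B_a\mid B_1,\dots,B_{a-1}]\big)^2\ge cs_a.$$

The chain rule and Pinsker's inequality now give $\Delta\ge c\sum_as_a\ge c\|K_p^\circ\|^2$. ■

**Remark 1.** Propositions 2 and 3 match up to a constant factor for $N^{b_m+\varepsilon}\le L\le N^{b_k-\varepsilon}$. Below the exponent $b_m$, a design can remove the effect of the $m$th cumulant. Above it, every spread design has a deficit of at least the order $L^m/N^{m-1}$.

### D. The Maximal Fingerprint Length

**Proposition 4** (Length threshold). Fix $0<\theta\le1$ and $\varepsilon>0$, and let $\lambda=\lambda(\theta)$ be given by (1).

(a) If $L\le N^{\lambda-\varepsilon}$, some $\theta$-spread sequence has $\Delta\to0$.

(b) If $L\ge N^{\lambda+\varepsilon}$, then for every $\theta$-spread sequence the total variation distance between $\mathbf B$ and the uniform law tends to one.

*Proof:* (a) Let $m\ge4$ be the least element of $\mathcal M$ with $1-1/m\ge\lambda$, and let $k$ be its predecessor in $\mathcal M$. If $k=2$, then $b_k=1$. Otherwise $1-1/k<\lambda$, and (1) forces $b_k\ge\lambda$. In either case Proposition 2 provides a key with $\Delta=O(N^{-m\varepsilon})$.

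(b) Let $m$ attain the minimum in (1). Decrease $\varepsilon$ so that $\varepsilon<\theta/2$ and $\lambda+2\varepsilon<1$. Since $\sum_br_{ab}^2=O(1)$, each row violates (5) with at most $C/\eta$ others. Greedy selection therefore gives $\lceil N^{\lambda+\varepsilon/2}\rceil$ rows satisfying (5), and we keep only these. By Lemma 3, $\|K_u^\circ\|\ge N^{\varepsilon/2}$ for some $2\le u\le m$.

Put $R_u=N^{(\varepsilon/2)(2m)^{u-m}}$. Let $p\ge2$ be least with $\|K_p^\circ\|\ge R_p$, and put $F=K_p^\circ$. Then $\|F\|\to\infty$. Moreover, any tensor product of at most $p$ of the tensors $K_u^\circ$, $u<p$, has norm at most $R_{p-1}^p\le\|F\|^{1/2}$.

Regard $Q=\langle F,{:}\mathbf B^{\otimes p}{:}\rangle$ as a fixed polynomial in the bits. Under the fingerprint law, it has mean zero and variance $O(\|F\|^2)$ by (10).

To evaluate it on uniform bits, expand the Wick product of a set $A$ of distinct rows:

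$${:}\prod_{a\in A}B_a{:}=\sum_{D\subseteq A}\ \prod_{a\in A\setminus D}B_a\sum_{\Pi\text{ partition of }D}(-1)^{|\Pi|}\prod_{I\in\Pi}K_{|I|}(I).$$

By Cauchy–Schwarz, the constant term of $Q$ is $-\|F\|^2+O(\|F\|^{3/2})$, and its other coefficients have Euclidean norm $O(\|F\|^{3/2})$. These are its mean and standard deviation under the uniform law. By Chebyshev's inequality, the event $\{Q>-\|F\|^2/2\}$ has probability tending to one for the fingerprint and to zero for uniform bits. ■

**Corollary 1** (Matrices with entries $\pm1/\sqrt N$). Let $\kappa_4\ne0$, and let $N$ run over the powers of two. A sequence of matrices with entries $\pm1/\sqrt N$, bounded spectral norm and $\Delta\to0$ exists if and only if $L=o(N^{3/4})$.

*Proof:* Sufficiency is Proposition 2 with $\theta=1$, $k=2$ and $m=4$. If $L\ge cN^{3/4}$ along a subsequence, keep $\lfloor cN^{3/4}\rfloor$ rows and apply Proposition 3, where $b_4=1/2$. ■

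**Remark 2.** Pairwise statistics cannot detect this limit. Two orthogonal rows with entries $\pm1/\sqrt N$ give projections $Z+Z'$ and $Z-Z'$, where $Z$ and $Z'$ are i.i.d. and symmetric. Their signs are exactly independent. Rows of a Hadamard matrix thus reduce the correlation bound of [1, Corollary 1] to zero and give pairwise independent bits. Yet if $\kappa_4\ne0$, any $N^{3/4+\varepsilon}$ of these bits can be distinguished from uniform bits with vanishing error.

## III. Results for Laplacian Data

The Laplacian density is a common model for transform coefficients. Its cumulant generating function is $-\ln(1-z^2/2)$, so $\mathcal M$ contains every positive even number. Formula (1) gives the following first steps of the staircase.

| Spread exponent $\theta$ | Length exponent $\lambda(\theta)$ | Limiting cumulant |
|---|---|---|
| $[1/2,\ 1]$ | $3/4$ | $\kappa_4$ |
| $[1/3,\ 1/2]$ | $1-\theta/2$ | $\kappa_4$ |
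| $[1/4,\ 1/3]$ | $5/6$ | $\kappa_6$ |
| $[3/16,\ 1/4]$ | $1-2\theta/3$ | $\kappa_6$ |
| $[1/6,\ 3/16]$ | $7/8$ | $\kappa_8$ |

Flat and sloping pieces alternate infinitely often as $\theta\to0$. Reducing the number of samples per bit from $N$ to $\sqrt N$ does not improve the exponent. With $N^{1/3}$ samples per bit, disjoint block sums give $N^{2/3}$ independent bits, whereas the optimal exponent is $5/6$.

## IV. Conclusions

For the non-Gaussian i.i.d. model of Section II, removing the correlations studied in [1] is not enough to obtain a long fingerprint of full entropy. Among $\theta$-spread projections, the optimal deficit has order $L^m/N^{m-1}$ between consecutive transition exponents, and the maximal length of an asymptotically uniform fingerprint has exponent $\lambda(\theta)$. Keyed block matrices built from dual BCH codes attain both limits.

The lower bounds assume a bounded spectral norm. The order of the deficit at the transition lengths $L=N^{b_m+o(1)}$ remains open, and robustness to distortions of the content was not considered.
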